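# A Coupling Proof of Identifiability for Microfluidic Partitioning with Monotonic Sensors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A microfluidic partition may capture several analytes, so its measurement need not reveal its contents. Kota et al. showed that the distribution of measurements nevertheless determines the Poisson capture rates. Their theorem assumes monotonic sensors, inert nonresponsive analytes, interchangeability of analytes with equal fingerprints, zero-mean noise that gives an identifiable mixture, and a fingerprint-class matrix of full column rank. Here, the theorem is proved by one coupling argument. Two candidate samples are given a common part, the common part is canceled, and the smallest remaining sensor outputs are compared. No induction, power series, or formula for Poisson probabilities is needed. Interchangeability is taken in the sense used by the original proof, and a four-analyte example shows that the theorem is false under the weaker wording of the original definition.

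---

Digital assays divide a sample among many partitions and infer concentrations from the frequencies of the readings. With nonspecific sensors, a mixture of analytes can read exactly like a single copy of another analyte. One must therefore ask whether two different samples can have the same distribution of readings. Kota et al. ruled this out for monotonic sensors under the conditions listed above (Theorem S2.7 of ref 1).

Earlier results concern linear measurements. In network tomography, Vardi identified Poisson rates observed through a binary matrix with distinct nonzero columns,² and Hazelton extended this to more general independent counts.³ Kota, LeJeune, Drezek, and Baraniuk treated real matrices with distinct columns and no nonzero nonnegative null vector.⁴ These results do not cover nonlinear sensors such as the thresholded probes of digital PCR.

The original proof of the nonlinear theorem appears to be the only one published.¹ It takes six lemmas to identify the rates one at a time. At each stage of an induction, it examines the *collision set* of a fingerprint, meaning all partition contents that produce that output. It expands the probability of this set as a series, removes the terms already determined, and shows that the remainder is monotonic in the next rate.

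The proof below compares two candidate samples directly and never solves for a rate. From ref 1, it retains the pooling of equal fingerprints, the use of blank readings, the ordering of outputs channel by channel, and the final rank step. The induction and all of the series are replaced by a single cancellation. The underlying device, coupling Poisson variables through a shared summand, is standard.⁵ The contribution is its use for this theorem.

## RESULTS AND DISCUSSION

**Overview of the Approach.** Within one sensor group, pool the analytes that share a fingerprint and discard those that do not respond. Suppose that two different vectors of pooled rates give the same distribution of outputs. Build a partition from each as a *common part* plus an *excess*, where the common part takes the smaller of the two rates for every analyte. No analyte can occur in both excesses.

Blank readings are equally frequent in the two samples, so the two excesses are empty equally often. Partitions with empty excess therefore contribute equally to both distributions and can be removed. In each sample, the smallest output that remains is the fingerprint of an analyte in that sample's excess. These two fingerprints differ, which is a contradiction. Supporting Information S1 gives the formal statement and the complete proof.

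**Meaning of Fingerprint Equivalence.** The main text of ref 1 describes analytes with equal fingerprints as interchangeable. The proof of its Lemma S2.6 explicitly uses this in the form that the output depends only on the total count in each responsive fingerprint class. Exactly that property is assumed here.

The displayed Definition S2.3 of ref 1 says less, because it constrains only partitions whose contents all belong to one class. Supporting Information S2 shows that the theorem is false under this wording, so no proof can work from it alone. The original statement also describes the sensors as saturating, an assumption that is not needed.

**Scope of the Argument.** The proof uses little about either the sensors or the Poisson law. It also yields the linear theorem of ref 4. It further allows analytes to be captured in clumps, provided that all analytes share a fixed clump-size distribution with positive mass at one (Supporting Information S3).

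## CONCLUSIONS

Under the stated conditions, identifiability follows from canceling what two samples have in common and inspecting the smallest output left. The collision sets of the fingerprints, which account for most of the work in the original proof, never need to be examined. As in ref 1, the result concerns exact distributions and gives no error bound for finitely many partitions.

---

# Supporting Information

## S1 Theory: Identifiability by Coupling

### S1.1 Notation

The nonnegative integers are $\mathbb Z_+$, and $\mathbf e_i$ is the $i$th standard basis vector. Writing $\mathbf x\sim\mathrm{Poisson}(\boldsymbol\lambda)$ means that the entries of $\mathbf x$ are independent Poisson variables with rates $\lambda_i\ge 0$. Zero rates are allowed.

The symbol $\succeq$ compares vectors entry by entry. The symbols $\ge$ and $>$ compare sensor outputs in $\mathbb R^M$ *lexicographically*, that is, at the first entry where they differ. This is a total order, and $\mathbf a\succeq\mathbf b$ implies $\mathbf a\ge\mathbf b$.

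### S1.2 Definitions and Assumptions

There are $N$ analytes and $G$ sensor groups. A partition has contents $\mathbf x\sim\mathrm{Poisson}(\boldsymbol\lambda)$ and belongs to a known group. Its measurement is $\mathbf y=f(\mathbf x)+\mathbf n$, where $f:\mathbb Z_+^N\to\mathbb R^M$ depends on the group. Given $\mathbf x$, the noise $\mathbf n$ has mean zero. Its conditional law may depend on $\mathbf x$ and the group, but not on $\boldsymbol\lambda$.

The *fingerprint* of analyte $i$ is $f(\mathbf e_i)$, and the analyte is *responsive* if $f(\mathbf e_i)\neq f(\mathbf 0)$. The following four conditions are imposed on each group.

**Definition S1.1** (Monotonic Sensors)**.** *Each component of $f$ is nondecreasing or nonincreasing with respect to $\succeq$.*

**Definition S1.2** (Responsiveness)**.** *If $f(\mathbf e_i)=f(\mathbf 0)$, then $f(\mathbf x+\mathbf e_i)=f(\mathbf x)$ for all $\mathbf x$.*

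**Definition S1.3** (Fingerprint Equivalence)**.** *If $f(\mathbf e_i)=f(\mathbf e_j)$, then $f(\mathbf x+\mathbf e_i)=f(\mathbf x+\mathbf e_j)$ for all $\mathbf x$.*

**Definition S1.4** (Identifiable Mixture)**.** *The law of $\mathbf y$, which is a mixture of the distinct conditional laws $p(\mathbf y|\mathbf x)$, determines the weights of that mixture.*

The last condition is the standing noise assumption in Section S2.3 of ref 1. It holds automatically for noiseless measurements.

In group $g$, let $\mathbf v_1,\dots,\mathbf v_C$ be the distinct fingerprints of the responsive analytes. *Class* $c$ consists of the analytes with fingerprint $\mathbf v_c$. Let $\mathbf Z_g$ be the $C\times N$ matrix whose rows are the indicators of the classes, and stack $\mathbf Z_1,\dots,\mathbf Z_G$ to form $\mathbf Z$.

Definitions S1.2 and S1.3 allow nonresponsive copies to be deleted and copies within a class to be exchanged. Together, they say precisely that

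$$f(\mathbf x)=F(\mathbf Z_g\mathbf x)$$

for some function $F$ on $\mathbb Z_+^C$. In particular, $F(\mathbf 0)=f(\mathbf 0)$ and $F(\mathbf e_c)=\mathbf v_c$.

### S1.3 Proof of Identifiability

**Theorem S1.1** (Theorem S2.7 of ref 1)**.** *Suppose that every group satisfies Definitions S1.1–S1.4 and that $\operatorname{rank}(\mathbf Z)=N$. If $\boldsymbol\lambda,\boldsymbol\lambda'\in[0,\infty)^N$ give the same law of $\mathbf y$ in every group, then $\boldsymbol\lambda=\boldsymbol\lambda'$.*

*Proof.* Fix a group $g$, and put $\boldsymbol\mu=\mathbf Z_g\boldsymbol\lambda$ and $\boldsymbol\mu'=\mathbf Z_g\boldsymbol\lambda'$. Since $g$ is arbitrary and $\mathbf Z$ has rank $N$, it suffices to show that $\boldsymbol\mu=\boldsymbol\mu'$.

The probability that $f(\mathbf x)=\mathbf v$ is the total weight of the mixture components with mean $\mathbf v$. Hence $f(\mathbf x)$ has the same law under $\boldsymbol\lambda$ and $\boldsymbol\lambda'$. After changing signs, we may take every sensor to be nondecreasing. A partition that contains a copy from class $c$ then has output at least $\mathbf v_c$:

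$$F(\mathbf s)\ge\mathbf v_c>F(\mathbf 0)\qquad\text{whenever } s_c\ge1. \tag{S1}$$

*Couple the samples.* Let $\boldsymbol\nu$ be the entrywise minimum of $\boldsymbol\mu$ and $\boldsymbol\mu'$, and take independent vectors

$$\mathbf w\sim\mathrm{Poisson}(\boldsymbol\nu),\qquad \mathbf u\sim\mathrm{Poisson}(\boldsymbol\mu-\boldsymbol\nu),\qquad \mathbf u'\sim\mathrm{Poisson}(\boldsymbol\mu'-\boldsymbol\nu).$$

The classes are disjoint and the rates of independent Poisson variables add. Thus $\mathbf w+\mathbf u$ and $\mathbf w+\mathbf u'$ are distributed as $\mathbf Z_g\mathbf x$ under $\boldsymbol\lambda$ and $\boldsymbol\lambda'$, respectively. It follows that $F(\mathbf w+\mathbf u)$ and $F(\mathbf w+\mathbf u')$ have the same law.

*Cancel the common part.* Let $r(\mathbf v)=P(\mathbf u\ne\mathbf 0,\ F(\mathbf w+\mathbf u)=\mathbf v)$, and define $r'$ in the same way from $\mathbf u'$. Equality of the two laws says that, for every $\mathbf v$,

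$$P(\mathbf u=\mathbf 0)\,P(F(\mathbf w)=\mathbf v)+r(\mathbf v)\;=\;P(\mathbf u'=\mathbf 0)\,P(F(\mathbf w)=\mathbf v)+r'(\mathbf v). \tag{S2}$$

At $\mathbf v=F(\mathbf 0)$, both $r$ and $r'$ vanish by (S1), while $P(F(\mathbf w)=\mathbf v)\ge P(\mathbf w=\mathbf 0)>0$. Hence $P(\mathbf u=\mathbf 0)=P(\mathbf u'=\mathbf 0)$, and (S2) reduces to $r=r'$.

*Compare the smallest outputs.* Suppose that $\boldsymbol\mu\ne\boldsymbol\mu'$. Then $P(\mathbf u=\mathbf 0)=P(\mathbf u'=\mathbf 0)<1$, so the disjoint sets $\{c:\mu_c>\mu'_c\}$ and $\{c:\mu_c<\mu'_c\}$ are both nonempty. Let $a$ and $b$ be their respective classes of smallest fingerprint.

Only classes in the first set can occur in $\mathbf u$. By (S1), $F(\mathbf w+\mathbf u)\ge\mathbf v_a$ whenever $\mathbf u\ne\mathbf 0$. Equality holds on the event $\{\mathbf w=\mathbf 0,\ \mathbf u=\mathbf e_a\}$, which has positive probability. Thus $\mathbf v_a$ is the smallest point at which $r$ is positive. Likewise, $\mathbf v_b$ is the smallest point at which $r'$ is positive. Since $r=r'$, we obtain $\mathbf v_a=\mathbf v_b$, which is impossible because $a\neq b$. □

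## S2 Equivalence within Isolated Classes Is Insufficient

Definition S2.3 of ref 1, read literally, requires $f(\mathbf x)=f(\mathbf x')$ only when $\mathbf x$ and $\mathbf x'$ have equal totals and are both supported on one set of analytes with a common fingerprint. The following system satisfies this condition and every other hypothesis of the theorem, yet it is not identifiable.

Take four analytes and two noiseless groups, each with one bounded sensor:

$$f^{(1)}(\mathbf x)=\begin{cases}0&\text{if }\mathbf x=\mathbf 0,\\ 1&\text{if }\mathbf x\ne\mathbf 0\text{ and }x_3=x_4=0,\\ 2&\text{if }x_3=1\text{ and }x_2=x_4=0,\\ 3&\text{otherwise,}\end{cases}\qquad f^{(2)}(\mathbf x)=\min(1,\,x_1+x_3).$$

Removing a copy never raises either output, so both sensors are monotonic. In group 1, the fingerprints are $1,1,2,3$, and every nonempty partition containing only analytes 1 and 2 has output 1. Responsiveness and the literal equivalence condition therefore hold. Group 2 satisfies Definitions S1.2 and S1.3. The rows of $\mathbf Z$ are $(1,1,0,0)$, $(0,0,1,0)$, $(0,0,0,1)$, and $(1,0,1,0)$, so its rank is 4.

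Now take $\boldsymbol\lambda=(\ln 2)(2,1,1,2)$ and $\boldsymbol\lambda'=(\ln 2)(1,2,2,1)$. The following four probabilities determine both output laws, and they agree at these two rate vectors.

| Event | Probability | Value at both $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ |
|---|---|---|
| $f^{(1)}=0$ | $e^{-\lambda_1-\lambda_2-\lambda_3-\lambda_4}$ | $1/64$ |
| $f^{(1)}\le1$ | $e^{-\lambda_3-\lambda_4}$ | $1/8$ |
| $f^{(1)}=2$ | $\lambda_3e^{-\lambda_2-\lambda_3-\lambda_4}$ | $(\ln 2)/16$ |
| $f^{(2)}=0$ | $e^{-\lambda_1-\lambda_3}$ | $1/8$ |

Definition S1.3 excludes this system because $f^{(1)}(\mathbf e_3+\mathbf e_1)\ne f^{(1)}(\mathbf e_3+\mathbf e_2)$. The binary digital PCR model of ref 1 is unaffected. Its output is the entrywise maximum of the fingerprints present, which satisfies Definition S1.3.

## S3 Other Models Covered by the Proof

**Linear sensors.** Theorem III.2 of ref 4 gives identifiability, under the mixture assumption, for $f(\mathbf x)=\boldsymbol\Phi\mathbf x$ when $\boldsymbol\Phi$ has distinct columns and no nonzero nonnegative null vector. By Gordan's theorem, the latter condition is equivalent to the existence of a vector $\mathbf h$ for which every entry of $\mathbf h^T\boldsymbol\Phi$ is positive. Order the outputs $\mathbf v$ by $\mathbf h^T\mathbf v$, breaking ties lexicographically. Then $\mathbf Z$ is the identity matrix and (S1) holds. The proof of Theorem S1.1 uses monotonicity only to obtain (S1) for some total order, so it applies here too.

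**Capture in clumps.** Suppose that analyte $i$ arrives in a $\mathrm{Poisson}(\lambda_i)$ number of clumps, independently across analytes. Let the clump sizes be drawn independently from one fixed distribution on $\{1,2,\dots\}$ with positive mass at 1. The proof uses only the following properties of the counts:

1. Adding independent counts adds their rates, and rate zero gives count zero.
2. Count zero has positive probability at every rate.
3. Count one has positive probability at every positive rate.

All three hold for clumped counts, so Theorem S1.1 holds for them under the same sensor, noise, and rank conditions.
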